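# Safe Bayesian Optimization with Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization maximizes a black-box function while avoiding inputs that violate an unknown constraint. Its guarantees rest on a known bound on the regularity of the constraint, such as a Lipschitz constant or a kernel with a norm bound. Such a bound is rarely available, and it has been open what can be guaranteed without one. We answer this question for Hölder classes, which contain the function spaces of the Matérn and squared exponential kernels. We give an algorithm that converges to the best safely reachable value and violates the constraint only finitely often during an infinite run. This holds for every constraint of smoothness at least $\alpha_0$, whatever its norm or lengthscale. On problems of unknown smoothness $\alpha\ge\alpha_0$ in $d$ dimensions, the algorithm reaches accuracy and safety margin $\varepsilon$ after $\tilde O(\varepsilon^{-2-(d-1)/\alpha-1/\alpha_0})$ queries. We prove that this exponent is optimal. More generally, for any prescribed dependence of the number of violations on the unknown norm and smoothness, we determine the optimal sample complexity up to logarithmic factors.

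## 1 Introduction

Controllers, medical devices and industrial processes are often tuned by experiments on the real system, and a poor choice of parameters can cause damage. Safe Bayesian optimization (BO) addresses this by starting from an input that is known to be safe and evaluating only inputs that a statistical model certifies (Sui et al., 2015). A certificate for a new input is an extrapolation, and it is valid only if the constraint varies no faster than the model allows. The user must therefore quantify the regularity of a function that is otherwise unknown. An underestimate voids the safety guarantee, while an overestimate slows down exploration.

In this paper, we study safe optimization when no such bound is given. Some violations are then unavoidable. We show that their total number can be kept finite, and we determine how many additional evaluations are needed to keep it small.

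**Related work.** SafeOpt (Sui et al., 2015) and its extensions (Sui et al., 2018; Berkenkamp et al., 2023) avoid all violations with high probability, provided that the kernel and a bound on the norm in its reproducing kernel Hilbert space (RKHS) are correct. Fiedler et al. (2024) identify the norm bound as a central obstacle to real safety guarantees and replace it with a known Lipschitz constant. The review by Stenger et al. (2026) describes the same dependence on prior knowledge, along with violations caused by misspecified hyperparameters. Constrained kernel bandits (Zhou and Ji, 2022) tolerate a cumulative violation that grows with the horizon, and they also assume a known norm bound.

Several methods weaken these assumptions. Capone et al. (2022) place a prior on the hyperparameters. Tokmak et al. (2025) estimate the norm under a distributional assumption that links the constraint to randomly generated functions, and Wenzel et al. (2026) estimate it from samples using superconvergence. Zhang et al. (2024) use online conformal prediction to control the fraction of violations for any constraint, but do not guarantee convergence to the optimum. To our knowledge, no earlier result combines convergence with a horizon-independent number of violations for every fixed constraint of unknown norm.

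Without constraints, adapting to unknown smoothness is almost free when only the final recommendation matters (Grill et al., 2015), although it is not free for cumulative regret (Locatelli and Carpentier, 2018). Our algorithm uses three known devices. Like Grill et al. (2015), it tries many candidate resolutions. Like Berkenkamp et al. (2019), it shrinks a lengthscale on a schedule, so that its model is eventually valid. Like Turchetta et al. (2019), it explores safely towards targets that a less conservative procedure proposes.

**Our contribution.** We introduce SafeCrawl, which plans on a coarse grid and verifies safety on a fine grid, but only along curves. We prove three results.

- SafeCrawl makes finitely many violations on every constraint of smoothness at least $\alpha_0$. For a Matérn kernel of known order but unknown norm and lengthscale, it matches the optimal unconstrained rate up to logarithmic factors.
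- On problems of smoothness $\alpha>\alpha_0$, its sample complexity has exponent $2+(d-1)/\alpha+1/\alpha_0$. Any algorithm with a smaller exponent violates some fixed $\alpha_0$-smooth constraint infinitely often, with constant probability.
- For every violation budget, we give upper and lower bounds on the sample complexity that match up to logarithmic factors. For example, limiting the violations to $L^a$ on constraints of norm $L$ raises the exponent from $2+d/\alpha$ to $2+d/\alpha+2/(a\alpha)$.

Sec. 2 defines the problem and Sec. 3 collects the tools. Sec. 4 presents the algorithm and the results, and Sec. 5 concludes. The main proofs are in the appendix.

## 2 Problem Statement

An instance consists of a continuous objective $f$ and a continuous constraint $g$ on $D=[0,1]^d$. An input $x$ is *safe* if $g(x)\ge0$, and a safe seed $x_0$ is given. In round $t\ge1$, a possibly randomized policy queries $x_t\in D$, observes $f(x_t)$ and $g(x_t)$ with additive noise, and recommends an input $\hat x_t$. Each noise term is $1$-sub-Gaussian conditionally on the past. In all lower bounds, the noise terms are independent standard Gaussians.

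**Violations and optimality.** We count violations over the entire infinite run,
$$N=\#\{t\ge1: g(x_t)<0\}.$$
For a margin $\gamma>0$, the *reachable set* $R_\gamma$ is the connected component of $\{g\ge\gamma\}$ that contains $x_0$. It is empty if $g(x_0)<\gamma$. This is the continuous analogue of the benchmark of Sui et al. (2015). An input $x$ is *$(\varepsilon,\gamma)$-optimal* if
$$g(x)\ge0\qquad\text{and}\qquad f(x)\ge\sup_{R_\gamma}f-\varepsilon .$$
We call the numbers $1,\frac12,\frac14,\dots$ *dyadic*, and we consider dyadic margins $\gamma$ and accuracies $0<\varepsilon\le\gamma$.

**Regularity assumptions.** Fix an integer $m\ge0$ and a number $\alpha_0\in(0,m+1]$. For $\alpha\in[\alpha_0,m+1]$, let $\|u\|_\alpha$ be the least $L$ such that $\sup_D|u|\le L$ and, for every axis-parallel cube $Q\subseteq D$ of side $s$,
$$\min_{\deg q\le m}\ \sup_Q|u-q|\le Ls^\alpha ,$$
where $q$ ranges over polynomials. This is a Hölder–Zygmund norm. By Taylor's theorem, it is finite for all $\alpha$-Hölder functions. It also covers the usual assumptions of BO.

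**Proposition 1.** *Let $u$ have norm at most $B$ in the RKHS of a unit-variance Matérn kernel with smoothness $\nu<m+1$ and lengthscale $\ell$. Then $\|u\|_\nu\le C_{d,m,\nu}B\max(1,\ell^{-\nu})$.*

The RKHS of a squared exponential kernel is contained in every Matérn RKHS, so it is covered as well.

For $L\ge1$, let $\mathcal H(\alpha,L)$ be the set of instances with $\|f\|_\alpha\le L$ and $\|g\|_\alpha\le L$. The *sample complexity* $\tau(\varepsilon,\gamma;\alpha,L)$ of a policy is the least $T$ such that, for every instance in $\mathcal H(\alpha,L)$ and every $t\ge T$, the recommendation $\hat x_t$ is $(\varepsilon,\gamma)$-optimal with probability at least $9/10$.

Our goal is one policy, which knows neither $\alpha$ nor $L$, for which both $N$ and $\tau$ are small. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$, $m$ and $\alpha_0$ and may change between occurrences.

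## 3 Background

This section reviews repeated measurements, local polynomial models, and one fact from real algebraic geometry.

### 3.1 Measurements

Fix $\delta\in(0,1/10]$ and number the measurements $j=1,2,\dots$ across the whole run. To *measure $x$ at precision $\eta$*, we query it $\lceil8\eta^{-2}\log(8j^2/\delta)\rceil$ times and round the two averages to the nearest multiples of $\eta$. The measurement is *accurate* if the results are within $\eta$ of $f(x)$ and $g(x)$, respectively.

By the sub-Gaussian tail bound, measurement $j$ is inaccurate with probability at most $\delta/(2j^2)$. A union bound and the Borel–Cantelli lemma give the following.

**Lemma 1.** *With probability at least $1-\delta$, all measurements are accurate. Almost surely, all but finitely many are accurate.*

Because of the rounding, there are only countably many finite measurement histories. Every selection rule below is therefore measurable.

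### 3.2 Learning smooth functions with local polynomials

Let $p=\binom{m+d}{d}$. Fix $p$ nodes in $[0,1]^d$ at which interpolation by polynomials of degree at most $m$ is unique, and let $\phi:[0,1]^d\to\mathbb R^p$ be the Lagrange basis. Every such polynomial equals $\theta^\top\phi$, where $\theta$ lists its values at the nodes. For a cube $Q$, let $\phi_Q$ be $\phi$ transported affinely to $Q$.

We store data in approximate barycentric spanners (Awerbuch and Kleinberg, 2008). A *chart* of dyadic scale $s$ divides $D$ into closed grid cubes of side $s$. Each cube $Q$ holds a basis $b_1,\dots,b_p$ of $\mathbb R^p$ with labels $y_i^f,y_i^g$. Initially $b_i=s^{m+1}e_i$ and all labels are zero. For $x\in Q$, write $\phi_Q(x)=\sum_ia_i(x)b_i$ and set
$$\kappa_Q(x)=\max_i|a_i(x)|,\qquad \hat f_Q(x)=\sum_ia_i(x)y_i^f,\qquad \hat g_Q(x)=\sum_ia_i(x)y_i^g .$$
A point $x$ is *covered* if $\kappa_Q(x)<2$ for every cube $Q$ that contains it. The covered points form a relatively open subset of $D$.

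To *insert* a measured point $x$, consider each cube $Q\ni x$ with $\kappa_Q(x)\ge2$. In that cube, replace a basis vector with maximal $|a_i(x)|$ by $\phi_Q(x)$, and replace its labels by the measured values. Immediately afterwards, $x$ is covered.

**Lemma 2.** *In a chart of scale $s$, each cube undergoes at most $C\log(2/s)$ replacements. Suppose that $\|g\|_\alpha\le L$, that $Ls^\alpha\le\eta$, and that all inserted values are within $\eta$ of the truth. Then*
$$|\hat g_Q(x)-g(x)|\le(4p+1)\eta\qquad\text{whenever }x\in Q\text{ and }\kappa_Q(x)\le2 .$$
*The same holds for $f$.*

We set $c_1=1/(6(4p+1))$, so that precision $c_1\gamma$ gives a prediction error of at most $\gamma/6$.

### 3.3 Paths in semialgebraic sets

A region defined by polynomial inequalities may be thin and curved, but it cannot be a long maze.

**Lemma 3** (Yomdin and Comte, 2004, Ch. 4; see also D'Acunto and Kurdyka, 2006). *There is a constant $C_0$, depending only on $d$ and $m$, with the following property. Any subset of $[0,1]^d$ defined by $2p+1$ non-strict polynomial inequalities of degree at most $m$ has at most $C_0$ connected components. Any two points in the same component are joined within it by a path of length at most $C_0$.*

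## 4 The SafeCrawl Algorithm

Distinguishing a margin of $\gamma$ from a slight violation takes about $\gamma^{-2}$ queries. If the input is unsafe, all of these are violations. A wrong extrapolation is thus cheap at large margins and expensive at small ones. We account for this with a *schedule* $w$, which assigns a dyadic step size $w(\gamma)$ to each margin. If $w(\gamma)$ decreases quickly enough, extrapolation at this scale is valid for all but finitely many margins.

Covering the domain at scale $w(\gamma)$ would require $w(\gamma)^{-d}$ cubes. We use this scale only along paths, through the following procedure.

> **Algorithm 1: Crawl**
>
> **Input:** a margin $\gamma$, a scale $s$, and a path $\pi:[0,1]\to D$ of finite length whose starting point has been measured at precision $c_1\gamma$ or finer.
>
> 1. Create a new chart of scale $s$, insert $\pi(0)$, and set $v=0$.
> 2. Let $v'$ be the first parameter after $v$ at which $\pi(v')$ is not covered, or $v'=1$ if there is none. Set $x=\pi(v')$ and choose a cube $Q\ni x$ with $\kappa_Q(x)\le2$.
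> 3. If $\hat g_Q(x)<\gamma/3$, abort.
> 4. Measure $x$ at precision $c_1\gamma$. If the measured value of $g$ is below $c_1\gamma$, abort.
> 5. Insert $x$. If $v'=1$, return. Otherwise set $v=v'$ and go to step 2.

The paths are planned in a second, coarser chart of scale $h$. This chart comes with a finite set of measured points, which we call *anchors*. For each of its cubes, define
$$A_Q=\{x\in Q:\ \kappa_Q(x)\le2,\ \hat g_Q(x)\ge2\gamma/3\}.$$
A connected component of $A_Q$ is *anchored* if it contains an anchor. Let $S$ be the union of the anchored components over all cubes. A point of $S$ is a *frontier point* if it is not covered in the coarse chart, or if it also belongs to an unanchored component of some $A_Q$.

By Lemma 3, every $x\in S$ is joined to an anchor by a path of length at most $C_0h$ inside one set $A_Q$. To *crawl to $x$* means to run Algorithm 1 along such a path, starting at the anchor.

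> **Algorithm 2: Stage$(\gamma,\varepsilon,h)$**
>
> All crawls use margin $\gamma$ and scale $s=\min(h,w(\gamma))$. An abort ends the stage.
>
> 1. Create a new chart of scale $h$. Measure $x_0$ at precision $c_1\varepsilon$ and make it the only anchor.
> 2. While some anchor is not covered, insert it with its stored measurement.
> 3. If there is a frontier point, crawl to it, measure it at precision $c_1\varepsilon$, make it an anchor, and go to step 2.
> 4. If $S\neq\emptyset$, maximize $\hat f_Q(x)$ over all $Q$ and all $x$ in anchored components of $A_Q$. Crawl to a maximizer and measure it at precision $c_1\varepsilon$.

SafeCrawl executes one stage for each dyadic triple with $h^{m+1}\le\varepsilon\le\gamma$. The stages are ordered by increasing *weight*
$$\varepsilon^{-2}h^{-d}+\gamma^{-2}h^{1-d}/\min(h,w(\gamma)). \tag{1}$$
A measurement $(y^f,y^g)$ at precision $\eta$ is *eligible* if $y^g\ge\eta$. In every round, SafeCrawl recommends the location of the eligible measurement with the largest $y^f-\eta$ so far. If there is none, it recommends $x_0$.

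**Theoretical analysis.** Our main result holds for every schedule.

**Theorem 1.** *Run SafeCrawl on an instance in $\mathcal H(\alpha,L)$. Call a dyadic margin $\gamma$ exposed if $Lw(\gamma)^\alpha>c_1\gamma$. With probability at least $1-\delta$, both of the following hold.*

*(i) The total number of violations satisfies*
$$N\le C\sum_{\gamma\text{ exposed}}\gamma^{-2}\log^3\frac{2L}{\gamma\delta}.$$

*(ii) For every dyadic $\gamma$ and every $\varepsilon\in(0,\gamma]$, the recommendation is $(\varepsilon,\gamma)$-optimal in all rounds $t\ge CW\log^6(W/\delta)$, where*
$$W=\frac1{\varepsilon^2}\Big(\frac L\varepsilon\Big)^{d/\alpha}+\frac1{\gamma^2w(\gamma)}\Big(\frac L\varepsilon\Big)^{(d-1)/\alpha}. \tag{2}$$

*If only finitely many margins are exposed, then $N<\infty$ almost surely.*

The first term in (2) is the usual cost of unconstrained optimization on a grid of mesh $h=(\varepsilon/L)^{1/\alpha}$. The second is the cost of safety. The paths that connect the grid have total length about $h^{1-d}$, and each step of length $w(\gamma)$ along them takes about $\gamma^{-2}$ queries. For a fixed margin, the second term is of lower order as $\varepsilon\to0$.

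**Corollary 1.** *Let $w(\gamma)$ be the largest dyadic number not exceeding $(\gamma/\log(e/\gamma))^{1/\alpha_0}$. On every class $\mathcal H(\alpha,L)$, we have $N<\infty$ almost surely, and as $\varepsilon\to0$,*
$$\tau(\varepsilon,\varepsilon;\alpha,L)=\tilde O(\varepsilon^{-b}),\qquad b=2+\frac{d-1}\alpha+\frac1{\alpha_0}.$$

Indeed, an exposed margin satisfies $\log(e/\gamma)<L/c_1$, so there are finitely many. The rate follows from (2).

For a Matérn kernel of order $\nu$, take $\alpha_0=\nu<m+1$. By Proposition 1, the rate is then $\tilde O(\varepsilon^{-2-d/\nu})$ for every norm and lengthscale. This matches the lower bound of Scarlett et al. (2017) for unconstrained optimization with known hyperparameters.

When $\alpha>\alpha_0$, Corollary 1 pays for the worst-case smoothness in one of the $d$ dimensions. This is necessary, even if the number of violations may depend on the instance in an arbitrary way.

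**Theorem 2.** *Let $\alpha>\alpha_0$, and suppose that a policy satisfies $\tau(\varepsilon,\varepsilon;\alpha,L)=o(\varepsilon^{-b})$ for every $L\ge1$. Then there is a constraint $g$ with $\|g\|_{\alpha_0}\le1$ and $g(x_0)>0$ such that $\mathbb P(N=\infty)\ge3/8$ on the instance $(0,g)$.*

*If these sample complexities are only assumed to be finite, the same conclusion holds with a continuous $g$ in place of the norm bound.*

### 4.1 Choosing the schedule $w$

Corollary 1 guarantees that $N$ is finite, but its bound is exponential in $L$. A user may prefer fewer violations and accept slower progress. We express this preference as a *budget*, which is any function $V:[\alpha_0,m+1]\times[1,\infty)\to[0,\infty]$. The value $V(\alpha,L)$ is the number of violations tolerated on $\mathcal H(\alpha,L)$. Define
$$w_V(\gamma)=\inf\Big(\{1\}\cup\big\{(\gamma/L)^{1/\alpha}:\ V(\alpha,L)<\gamma^{-2}\big\}\Big). \tag{3}$$
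This step size resolves every class whose budget cannot absorb one mistake at margin $\gamma$. Let $W_V$ be the quantity (2) with $w_V$ in place of $w$, where $1/0=\infty$.

**Theorem 3.** *Let $V$ be any budget.*

*(i) Suppose that $w_V(\gamma)>0$ for all dyadic $\gamma$. There is a schedule such that, on every $\mathcal H(\alpha,L)$, SafeCrawl with $\delta=1/10$ satisfies*
$$\mathbb P\Big(N\le C\,V(\alpha,L)\log^3\big(2L(1+V(\alpha,L))\big)\Big)\ge\tfrac9{10},\qquad \tau(\varepsilon,\gamma;\alpha,L)\le CW_V\log^6W_V .$$

*(ii) Suppose that a policy satisfies $\mathbb P(N\le V(\alpha,L)/400)\ge9/10$ on every instance of every $\mathcal H(\alpha,L)$. Then, whenever $\varepsilon\le cL$,*
$$\tau(\varepsilon,\gamma;\alpha,L)\ge cW_V .$$

Thus the schedules attain every achievable trade-off between violations and queries, up to logarithmic factors in both. The table gives examples for a single smoothness $\alpha$, with an infinite budget for all other smoothness values. It shows the cost of solving problems of norm one with $\gamma=\varepsilon$.

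| Budget at norm $L$ | Optimal sample complexity, up to logarithms |
|---|---|
| $e^L$ | $\varepsilon^{-2-d/\alpha}$ |
| $L^a$ | $\varepsilon^{-2-d/\alpha-2/(a\alpha)}$ |
| $(\log L)^a$ | $\exp(\Theta(\varepsilon^{-2/a}))$ |
| bounded in $L$ | infinite for small $\varepsilon$ |

### 4.2 Practical Considerations and Discussion

**Insuring a guess.** Classical safe BO corresponds to the budget that is zero up to a guessed norm $L_0$ and infinite beyond it. Replacing the infinite part with $e^{L/L_0}$ changes (3) by only a logarithmic factor. The resulting algorithm still makes no violations, with high probability, when the guess is right. When the guess is wrong, it makes finitely many and still converges.

**RKHS balls.** The upper bounds transfer to Matérn kernels through Proposition 1. A polynomial budget has a polynomial price on these smaller classes too.

**Proposition 2.** *Fix a Matérn kernel of order $\nu$ and a number $a>0$. Suppose that, for every $B\ge1$, a policy satisfies $\mathbb P(N\le B^a)\ge9/10$ whenever $f$ and $g$ have RKHS norm at most $B$. Then its sample complexity on the unit ball, with $\gamma=\varepsilon$, is $\Omega(\varepsilon^{-2-d/\nu-4/(a(2\nu+d))})$.*

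This leaves a gap to the additional exponent $2/(a\nu)$ given by Theorem 3(i). Our characterization of all budgets is tight for Hölder balls, and we do not claim that it is tight for RKHS balls.

**Limitations.** We assume that a bound on the noise level is known, and we have not optimized constants or computation. For $m\le1$, the sets $A_Q$ are convex polytopes and all paths can be straight segments. Larger $m$ requires path planning in semialgebraic sets. If even one violation is unacceptable, prior knowledge remains necessary, as the last row of the table shows.

## 5 Conclusion and Future Work

We showed that safe optimization without a known regularity bound is possible with finitely many violations, and we determined its sample complexity on Hölder classes up to logarithmic factors. The optimal trade-off is governed by one function, the step size allowed at each safety margin. This step size is needed only along curves, so its cost enters in a single dimension.

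Natural next steps are to weight violations by their severity and to treat dynamical systems, in which the learner cannot move freely between inputs that it has already visited.

## Appendix A. Proof of Main Theorem

**Proof of Lemma 2.** A replacement multiplies $|\det(b_1,\dots,b_p)|$ by $|a_i(x)|\ge2$. This determinant starts at $s^{(m+1)p}$. Every basis vector has Euclidean norm at most $\Phi=\max\|\phi\|_2\ge1$, so the determinant is at most $\Phi^p$ by Hadamard's inequality. Hence there are at most $p\log_2(\Phi s^{-(m+1)})$ replacements.

For the error bound, let $\theta^\top\phi_Q$ approximate $g$ on $Q$ within $Ls^\alpha\le\eta$. The entries of $\theta$ are values of this polynomial, so $|\theta_i|\le2L$. A basis vector that comes from a measurement satisfies $|\theta^\top b_i-y_i^g|\le2\eta$. An initial basis vector satisfies the same bound, because $2Ls^{m+1}\le2Ls^\alpha\le2\eta$. Therefore
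$$|\hat g_Q(x)-g(x)|\le\eta+\sum_i|a_i(x)|\,|y_i^g-\theta^\top b_i|\le(4p+1)\eta .\qquad\blacksquare$$

In the rest of this appendix, the instance belongs to $\mathcal H(\alpha,L)$.

**Lemma 4.** *Algorithm 1 is well defined. On a path of length $\lambda$, it makes at most $C(1+\lambda/s)\log(2/s)$ measurements. If its measurements and the stored initial measurement are accurate, then the following hold.*

*(a) It measures at most one unsafe point, and it aborts immediately afterwards.*

*(b) If $Ls^\alpha\le c_1\gamma$, it measures no unsafe point.*

*(c) If $Ls^\alpha\le c_1\gamma$ and $g\ge\gamma/2$ along the path, it does not abort.*

**Proof.** At the start of step 2, $\pi(v)$ is covered. The covered set is open, so $v'>v$ exists and $\pi([v,v'))$ is covered. There are finitely many cubes, so one cube $Q$ contains $\pi(v_n)$ for a sequence $v_n\uparrow v'$. By continuity, $x\in Q$ and $\kappa_Q(x)\le2$. Thus step 2 can be carried out.

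Every iteration except possibly the last causes a replacement in a cube that meets the path. The path splits into at most $1+\lambda/s$ arcs of length at most $s$, and each arc meets at most $3^d$ cubes. Lemma 2 now bounds the number of measurements.

An accurate measurement at an unsafe point returns a value of $g$ below $c_1\gamma$, which proves (a). If $Ls^\alpha\le c_1\gamma$, then $|\hat g_Q(x)-g(x)|\le\gamma/6$ by Lemma 2. A point that passes step 3 therefore has $g(x)\ge\gamma/6$, which proves (b). If also $g(x)\ge\gamma/2$, the prediction is at least $\gamma/3$ and the measured value is at least $\gamma/2-c_1\gamma\ge c_1\gamma$. This proves (c). $\blacksquare$

**Lemma 5.** *Stage$(\gamma,\varepsilon,h)$ makes at most $Ch^{-d}\log(2/h)$ measurements outside crawls and at most $Ch^{1-d}s^{-1}\log^2(2/s)$ inside crawls. If its measurements are accurate, then the following hold.*

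*(a) At most one of its measurements is at an unsafe point, and that measurement has precision $c_1\gamma$. If $Ls^\alpha\le c_1\gamma$, there is none.*

*(b) If $Lh^\alpha\le c_1\varepsilon$ and $R_\gamma\ne\emptyset$, it ends by measuring a point $\bar x$ with $g(\bar x)\ge\gamma/2$ and $f(\bar x)\ge\sup_{R_\gamma}f-\varepsilon/3$.*

**Proof.** By Lemma 2, the coarse chart undergoes $I\le Ch^{-d}\log(2/h)$ replacements in total. In particular, step 2 always terminates.

Consider the total number of unanchored components of the sets $A_Q$. It is zero initially, since all these sets are empty. A replacement changes one set $A_Q$, so it raises this number by at most $C_0$. Adding an anchor never raises it. A frontier point that becomes an anchor either causes a replacement or lowers this number by at least one. Step 3 therefore creates at most $(1+C_0)I$ anchors, and the stage makes at most one further crawl. Every crawl has length at most $C_0h$, and $s\le h$. Lemma 4 gives both counts.

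Outside crawls, the stage measures only the seed and the endpoints of completed crawls. These points are safe, so (a) follows from Lemma 4(a) and (b).

For (b), Lemma 2 shows that both coarse predictions have error at most $\varepsilon/6\le\gamma/6$ wherever $\kappa_Q\le2$. Hence $g\ge\gamma/2$ on every $A_Q$ at all times. Since $Ls^\alpha\le Lh^\alpha\le c_1\gamma$, no crawl aborts, and the stage reaches step 4 with no frontier point left.

We claim that $R_\gamma\subseteq S$ at that time. The seed is a covered anchor with prediction at least $5\gamma/6$, so $x_0\in S$. The set $S$ is a finite union of compact sets, so it is closed.

Now take $x\in S\cap R_\gamma$, and let $Q$ be any cube that contains $x$. Since $x$ is not a frontier point, $\kappa_Q(x)<2$. It follows that $\hat g_Q(x)\ge5\gamma/6>2\gamma/3$, so $x\in A_Q$. Its component in $A_Q$ is anchored, again because $x$ is not a frontier point. Both inequalities are strict, so the intersection of $Q$ with a small ball around $x$ lies in $A_Q$. This intersection is convex and hence lies in the same component. As this holds for every $Q\ni x$, the set $S$ contains a neighborhood of $x$ in $D$. Thus $S\cap R_\gamma$ is nonempty, closed and open in the connected set $R_\gamma$, which proves the claim.

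The maximization in step 4 therefore includes every point of $R_\gamma$, and each prediction of $f$ in it has error at most $\varepsilon/6$. This proves (b). $\blacksquare$

**Proof of Theorem 1.** We first bound the running time. A stage of weight at most $Z\ge2$ has $1/\gamma$, $1/\varepsilon$, $1/h$ and $1/s$ all at most $Z$. There are thus at most $C\log^3Z$ such stages. By Lemma 5, they make at most $CZ\log^5Z$ measurements in total. A measurement at precision $\eta$ in one of them consequently takes at most $C\eta^{-2}\log(Z/\delta)$ queries. Applying Lemma 5 again and comparing with (1), all these stages finish within
$$CZ\log^6(Z/\delta) \tag{4}$$
rounds. For (i) and (ii), we work on the event that all measurements are accurate.

(i) By Lemma 5(a), a stage can contain a violation only if $Ls^\alpha>c_1\gamma$. Since $s\le w(\gamma)$, its margin is then exposed. Moreover,
$$1/h\le1/s\le(L/(c_1\gamma))^{1/\alpha_0},\qquad 1/\varepsilon\le h^{-(m+1)}.$$
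For each exposed $\gamma$, there are therefore at most $C\log^2(2L/\gamma)$ such stages, and each has weight at most $(2L/\gamma)^C$. Each contains at most one unsafe measurement, which takes at most $C\gamma^{-2}\log(2L/(\gamma\delta))$ queries. Summing proves (i).

(ii) Every recommendation is safe, so we may assume $R_\gamma\neq\emptyset$. Let $\varepsilon'$ be the largest dyadic number not exceeding $\varepsilon$, and let $h$ be the largest dyadic number with $Lh^\alpha\le c_1\varepsilon'$. Then $h^{m+1}\le h^\alpha\le\varepsilon'$, so Stage$(\gamma,\varepsilon',h)$ is executed. Since $h\ge c(\varepsilon/L)^{1/\alpha}$, its weight is at most $CW$. By (4), it finishes within $CW\log^6(W/\delta)$ rounds.

The final measurement of this stage is eligible by Lemma 5(b). Every later recommendation therefore satisfies
$$f(\hat x_t)\ge f(\bar x)-2c_1\varepsilon'\ge\sup_{R_\gamma}f-\varepsilon .$$

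Finally, suppose that only finitely many margins are exposed. Then only finitely many stages have $Ls^\alpha>c_1\gamma$. Almost surely, only finitely many stages contain an inaccurate measurement. All other stages are free of violations by Lemma 5(a), and every stage is finite. Hence $N<\infty$ almost surely. $\blacksquare$

## Appendix B. Lower Bounds and the Optimal Trade-off

### B.1 Hiding an unsafe region

**Lemma 6.** *Suppose that two instances agree outside a set $U$, and that their values $(f(x),g(x))$ differ by at most $\Delta$ in Euclidean norm on $U$. Stop the interaction after the recommendation of round $T$, or just after the $(n+1)$th query in $U$ is chosen and before it is answered, whichever comes first. The two laws of the stopped history have total variation distance at most $\Delta\sqrt n/2$.*

**Proof.** At most $n$ observations come from $U$. By the chain rule, the Kullback–Leibler divergence is at most $n\Delta^2/2$. Pinsker's inequality gives the claim. $\blacksquare$

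Fix a smooth nonincreasing function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, equals $1/2$ on $[1/3,2/3]$, and equals $0$ on $[1,\infty)$. For $0<\omega\le\rho\le1$, set
$$\chi_{z,\rho,\omega}(x)=\psi\big((|x-z|-\rho)/\omega\big),$$
where $|\cdot|$ is the Euclidean norm. Its derivatives of order $j$ are bounded by $C_j\omega^{-j}$. On a cube of side $s\le\omega$, its Taylor polynomial of degree $m$ has error at most $C(s/\omega)^{m+1}$. On a larger cube, the zero polynomial has error at most $1$. Hence, for a constant $C_\chi\ge1$ and all $\alpha\in[\alpha_0,m+1]$,
$$\|\chi_{z,\rho,\omega}\|_\alpha\le C_\chi\omega^{-\alpha}. \tag{5}$$

The next lemma shows that a fast policy must enter many balls without examining most of the thin shells around them.

**Lemma 7.** *Let $0<\varepsilon\le\gamma\le1$ and let $g_0$ be a constraint. Suppose that its reachable set $R_\gamma$ contains $M\ge10$ disjoint open balls of radius $2r$ with centers $z_1,\dots,z_M$. Suppose that these balls avoid $x_0$ and that $g_0=\gamma$ on them. Let $f_i=2\varepsilon\chi_{z_i,r/2,r/2}$, and assume that $\hat x_T$ is $(\varepsilon,\gamma)$-optimal with probability at least $9/10$ on each instance $(f_i,g_0)$.*

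*(a) We have $T\ge M\varepsilon^{-2}/800$.*

*(b) Let $0<\omega\le r$ and suppose that $T\le M\gamma^{-2}r/(8000\,\omega)$. Then there are $i$ and $\rho\in[r,2r-\omega]$ such that the following holds for $g=g_0-2\gamma\chi_{z_i,\rho,\omega}$. On the instance $(0,g)$, with probability at least $1/2$, more than $\gamma^{-2}/400$ of the first $T$ queries satisfy $g(x_t)=-\gamma$.*

**Proof.** Let $\mathbb P_0$ refer to the instance $(0,g_0)$. Let $B_i$ be the open ball of radius $r$ around $z_i$, and let $N_i$ count the queries in $B_i$ during the first $T$ rounds. Set $n_\varepsilon=\lfloor\varepsilon^{-2}/400\rfloor$.

On $(f_i,g_0)$, every $(\varepsilon,\gamma)$-optimal point lies in $B_i$. The event $\{N_i\le n_\varepsilon,\ \hat x_T\notin B_i\}$ thus has probability at most $1/10$ there. By Lemma 6 with $\Delta=2\varepsilon$, its probability under $\mathbb P_0$ is at most $1/10+1/20$. The balls are disjoint, so
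$$\frac1M\sum_i\mathbb P_0(N_i>n_\varepsilon)\ge1-\frac3{20}-\frac1M\ge\frac34 . \tag{6}$$
Since $\sum_iN_i\le T$, this proves (a).

For (b), set $n=\lfloor\gamma^{-2}/400\rfloor\le n_\varepsilon$ and $J=\lfloor r/\omega\rfloor\ge r/(2\omega)$. For $0\le j<J$, let $\rho_j=r+j\omega$, and define the core and the shell
$$K_{ij}=\{x:|x-z_i|\le\rho_j\},\qquad \Sigma_{ij}=\{x:\rho_j<|x-z_i|<\rho_j+\omega\}.$$
The $MJ$ shells are disjoint. Hence the fraction of them that receive more than $n$ of the first $T$ queries is at most $T/(MJ(n+1))\le1/10$.

Let $E_{ij}$ be the event that $K_{ij}$ receives its $(n+1)$th query within the first $T$ rounds, at a time when $\Sigma_{ij}$ has received at most $n$. Since $B_i\subseteq K_{ij}$, the bound on the shells and (6) give a pair $(i,j)$ with $\mathbb P_0(E_{ij})\ge3/4-1/10$.

Take $\rho=\rho_j$. The constraints $g$ and $g_0$ differ only on $K_{ij}\cup\Sigma_{ij}$, and by at most $2\gamma$. The event $E_{ij}$ is decided at the latest when the $(2n+1)$th query in this union is chosen. By Lemma 6, its probability on $(0,g)$ is at least
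$$0.65-\gamma\sqrt{2n}\ge0.65-\sqrt2/20>1/2 .$$
Finally, $g=-\gamma$ on $K_{ij}$ and $n+1>\gamma^{-2}/400$. $\blacksquare$

In the next two proofs we use the radius
$$r=2(2C_\chi)^{1/\alpha_0}(\varepsilon/L)^{1/\alpha}, \tag{7}$$
for which (5) gives $\|f_i\|_\alpha\le L$.

### B.2 Proof of Theorem 2

We construct smooth constraints $G_0,G_1,\dots$ with the following invariant. There is an open ball $U_k\subset D\setminus\{x_0\}$ on which $G_k=0$, and this ball is joined to $x_0$ by a path in $\{G_k\ge0\}$. We start with $G_0=0$ and any such ball.

*Inductive step.* Given $G_{k-1}$, let $L=\|G_{k-1}\|_\alpha+1$. For a small dyadic $\gamma$, the constraint $g_0=G_{k-1}+\gamma$ has norm at most $L$. It equals $\gamma$ on $U_{k-1}$, and its reachable set $R_\gamma$ contains $U_{k-1}$. Set $\varepsilon=\gamma$, take $r$ from (7), and let
$$\omega=(2^{k+2}C_\chi\gamma)^{1/\alpha_0}.$$
As $\gamma\to0$ with $k$ fixed, we have $\omega/r\to0$, and $U_{k-1}$ contains $M=\Theta(r^{-d})$ disjoint balls of radius $2r$. Hence $M\gamma^{-2}r/\omega=\Theta(\gamma^{-b})$. By assumption, Lemma 7(b) applies with $T=\tau(\gamma,\gamma;\alpha,L)$ for all sufficiently small $\gamma$.

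Choose such a value $\gamma_k$, with corresponding horizon $T_k$, that also satisfies
$$\gamma_k\le2^{-k-1}\min\big(\{1\}\cup\{\gamma_j,\ T_j^{-1/2}:1\le j<k\}\big). \tag{8}$$
Let $\chi_k=\chi_{z,\rho,\omega}$ be the function provided by Lemma 7(b), and set
$$G_k=G_{k-1}+\gamma_k(1-2\chi_k).$$
Then $|G_k-G_{k-1}|\le\gamma_k$. By (5) and (8), also $\|G_k-G_{k-1}\|_{\alpha_0}\le2^{-k}$.

To restore the invariant, follow a path in $\{G_{k-1}\ge0\}$ from $x_0$ to $z$. Stop when its distance from $z$ first equals $\rho+\omega/2$. Up to this point $\chi_k\le1/2$, so $G_k\ge0$. Let $U_k$ be the open ball of radius $\omega/6$ around the endpoint. It lies in $U_{k-1}$, and $\chi_k=1/2$ on it. Thus $G_k=0$ on $U_k$.

*The limit.* The functions $G_k$ converge uniformly to a function $g$ with $\|g\|_{\alpha_0}\le\sum_{k\ge1}2^{-k}=1$ and $g(x_0)=\sum_k\gamma_k>0$. By (8), for every $k\ge1$,
$$\sup_D|g-G_k|\le\tfrac14\min(\gamma_k,T_k^{-1/2}).$$
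In particular, $g<0$ wherever $G_k=-\gamma_k$. By Lemma 6 with $U=D$ and $n=T_k$, the laws of the first $T_k$ rounds under $(0,g)$ and $(0,G_k)$ differ by at most $1/8$ in total variation. On $(0,g)$, we therefore have
$$\mathbb P(N>\gamma_k^{-2}/400)\ge3/8\qquad\text{for every }k.$$
Letting $k\to\infty$ gives $\mathbb P(N=\infty)\ge3/8$.

If the sample complexities are only finite, first choose $\gamma_k$ so that (8) holds and $M\ge10$. Then choose $\omega$ small enough for Lemma 7(b). The rest of the argument is unchanged, except that the limit $g$ is only continuous. $\blacksquare$

### B.3 Proof of Theorem 3

(i) Let $w(\gamma)$ be the largest dyadic number not exceeding $c_1^{1/\alpha_0}w_V(\gamma)$. If $V(\alpha,L)<\gamma^{-2}$, then (3) gives $Lw(\gamma)^\alpha\le c_1\gamma$. Every exposed margin thus satisfies $\gamma^{-2}\le V(\alpha,L)$. Summing the geometric series in Theorem 1(i) bounds $N$. Since $w\ge cw_V$, Theorem 1(ii) bounds $\tau$.

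(ii) We may assume that $T=\tau(\varepsilon,\gamma;\alpha,L)$ is finite. Write $h=(\varepsilon/L)^{1/\alpha}$, take $g_0\equiv\gamma$, and take $r$ from (7). If $\varepsilon\le cL$ for a sufficiently small $c$, the domain contains $M\ge\max(10,ch^{-d})$ balls as required in Lemma 7. All the instances $(f_i,g_0)$ belong to $\mathcal H(\alpha,L)$. Lemma 7(a) gives
$$T\ge c\varepsilon^{-2}h^{-d}. \tag{9}$$

It remains to show that $T\ge c\gamma^{-2}h^{1-d}/u$ for every element $u$ of the set in (3). For $u=1$, this follows from (9). Otherwise $u=(\gamma/L')^{1/\alpha'}$ with $V(\alpha',L')<\gamma^{-2}$. Set $\omega=(3C_\chi)^{1/\alpha_0}u$. If $\omega>r$, then $u\ge ch$, and the claim again follows from (9) and $\varepsilon\le\gamma$.

Suppose that $\omega\le r$. By (5), every constraint $g$ of the form in Lemma 7(b) satisfies
$$\|g\|_{\alpha'}\le3C_\chi\gamma\omega^{-\alpha'}\le L'.$$
On $(0,g)$, the policy therefore makes fewer than $\gamma^{-2}/400$ violations with probability at least $9/10$. The conclusion of Lemma 7(b) is then impossible, so
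$$T>\frac{M\gamma^{-2}r}{8000\,\omega}\ge c\gamma^{-2}h^{1-d}/u .$$
Taking the infimum over $u$ and combining the result with (9) gives $T\ge cW_V$. $\blacksquare$

## Appendix C. Bounds for the Matérn Kernel

The Matérn RKHS of order $\nu$ on $\mathbb R^d$ is the Sobolev space $H^\beta$, where $\beta=\nu+d/2$, with an equivalent norm. The RKHS on $D$ consists of the restrictions of its elements, with the norm of the minimal extension (Wendland, 2005, Ch. 10). In this appendix, constants may also depend on $\nu$.

**Proof of Proposition 1.** The reproducing property gives $\sup|u|\le B$. Extend $u$ to $\mathbb R^d$ with the same norm, and rescale the inputs so that $\ell=1$. The Fourier transform then satisfies $\int|\hat u(\xi)|^2(1+|\xi|^2)^\beta d\xi\le CB^2$. For every $s>0$, the Cauchy–Schwarz inequality and $0<\nu<m+1$ give
$$\int_{|\xi|>1/s}|\hat u|\,d\xi\le CBs^\nu,\qquad\int_{|\xi|\le1/s}|\xi|^{m+1}|\hat u|\,d\xi\le CBs^{\nu-m-1}.$$
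The first integral bounds the high-frequency part of $u$ uniformly. The second bounds the derivatives of order $m+1$ of its low-frequency part. On any cube of side $s$, a Taylor polynomial of the low-frequency part therefore approximates $u$ within $CBs^\nu$. Undoing the rescaling gives the error $CB(s/\ell)^\nu$. $\blacksquare$

**Proof of Proposition 2.** Here constants may depend on the fixed kernel. If $\rho+\omega\le2r$, then $\chi_{z,\rho,\omega}$ is supported on a set of volume at most $Cr^d$. Its derivative bounds give $\|\chi_{z,\rho,\omega}\|_{H^j}\le C_jr^{d/2}\omega^{-j}$ for all integers $j\ge0$. Interpolating between integer orders yields
$$\|\chi_{z,\rho,\omega}\|_{H^\beta}\le Cr^{-\nu}(r/\omega)^\beta .$$

Let $\varepsilon$ be small. Take $\gamma=\varepsilon$, $g_0\equiv\varepsilon$ and $r=C'\varepsilon^{1/\nu}$, where $C'$ is a sufficiently large constant. Then $g_0$ and all the $f_i$ lie in the unit ball of the RKHS, and Lemma 7 applies with $M\ge cr^{-d}$.

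Set $B=(\varepsilon^{-2}/400)^{1/a}$ and $\omega=C''rB^{-1/\beta}$, where $C''$ is another sufficiently large constant. For small $\varepsilon$, we have $\omega\le r$, and every constraint of the form in Lemma 7(b) has RKHS norm at most $B$. The conclusion of that lemma would give more than $B^a$ violations with probability at least $1/2$, contrary to the assumption. Hence the sample complexity is at least
$$cM\varepsilon^{-2}r/\omega\ge c\,\varepsilon^{-2-d/\nu}B^{1/\beta}=\Omega\big(\varepsilon^{-2-d/\nu-4/(a(2\nu+d))}\big).\qquad\blacksquare$$
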